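# Fit to Data or to Prior from One Midpoint Inequality: A Short Proof and a Correction of Nikolova's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova studied objectives whose data term and regularization term are built from two even functions, concave on $\mathbb R_+$, and two matrices with trivial common kernel. Her main theorem states that, under a rank condition, a local minimizer is strict and is the only solution of the data and prior equations that it satisfies. When both functions are strictly concave, we obtain each conclusion from a single use of the midpoint inequality, with no derivatives and no rank condition. When only one is strictly concave, the published statement is false, and we give counterexamples. For that case the same proof yields a necessary and sufficient condition for each conclusion, and we recover the published statement under a general position assumption.

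**Keywords:** Inverse problems, Concave data fidelity, Concave regularization, Strict minimizers.

## 1 Introduction

An unknown $u\in\mathbb R^p$ is to be estimated from data $v\in\mathbb R^q$ by minimizing

$$\mathfrak F(u)=\sum_{i=1}^q\psi\big(\langle a_i,u\rangle-v[i]\big)+\beta\sum_{j=1}^r\varphi\big(\langle g_j,u\rangle\big),\qquad\beta>0. \tag{1}$$

Let $A$ and $G$ be the matrices with rows $a_i^\top$ and $g_j^\top$. Three assumptions are in force throughout.

**H1** $\ker A\cap\ker G=\{0\}$.

**H2** *The functions $\psi,\varphi:\mathbb R\to\mathbb R$ are even, and concave on $\mathbb R_+=[0,\infty)$.*

**H3** *At least one of them is strictly concave on $\mathbb R_+$.*

Below, "strictly concave" always refers to $\mathbb R_+$. For a local minimizer $\hat u$ of $\mathfrak F$, put

$$\nu=\{i:\langle a_i,\hat u\rangle=v[i]\},\qquad\sigma=\{j:\langle g_j,\hat u\rangle=0\},\qquad H=\begin{bmatrix}A_\nu\\G_\sigma\end{bmatrix},\qquad b=\begin{bmatrix}v_\nu\\0\end{bmatrix},$$

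where a subscript selects rows. Thus $H\hat u=b$. We are concerned with two properties.

**(P1)** $\hat u$ is a strict local minimizer.

**(P2)** $\hat u$ is the only solution of $Hu=b$. Equivalently, $\operatorname{rank}H=p$, and then $\hat u=(H^\top H)^{-1}H^\top b$.

The main result of Nikolova [2, Theorems 1 and 2] asserts (P1) and (P2) under any one of the following conditions.

**(R1)** $\psi$ is strictly concave and $\operatorname{rank}A_\nu<\operatorname{rank}A$.

**(R2)** $\varphi$ is strictly concave and $\operatorname{rank}G_\sigma<\operatorname{rank}G$.

**(R3)** Both functions are strictly concave and one of these two rank inequalities holds.

The assumptions of [2] are stronger than H2 and H3. There, each $f\in\{\psi,\varphi\}$ is even, and on $(0,\infty)$ it is $\mathcal C^2$, positive and increasing with $f''\leqslant0$. In the strictly concave case $f''<0$ is required. Since $f(0)=0\leqslant f(0^+)$, concavity and strict concavity extend to $\mathbb R_+$.

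### 1.1 Motivation

The route taken in [2] has three preparatory lemmas: local $\mathcal C^2$ regularity, the choice of a direction by a rank argument, and the sign of a restricted Hessian. The proofs are deferred to the report [3], which we have not seen.

A derivative-free route is also available from classical concave minimization; see Rockafellar [5, §32], Zangwill [6] and, for $\ell_p$ objectives, Ge, Jiang and Ye [1]. When both functions are strictly concave, one cuts $\mathbb R^p$ into polyhedra on which $\mathfrak F$ is strictly concave. Local minimizers are extreme points of these polyhedra, and the description of extreme points by active constraints gives (P2). There are finitely many extreme points, so local minimizers are isolated, and (P1) follows.

Our proof needs only the definition of concavity and the four points

$$\hat u-w,\qquad\hat u,\qquad\hat u+w,\qquad\hat u+2w .$$

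The first three give (P2). This two-sided perturbation is the standard idea behind the classical route, and we claim no credit for it. The last three give (P1) directly, without passing through (P2). Hessians, rank lemmas, polyhedra and the counting of vertices are all avoided. The results are as follows.

* **Both functions strictly concave.** (P1) and (P2) hold at every local minimizer. This contains case (R3), without its rank inequality and without smoothness.
* **Exactly one function strictly concave** (the *mixed case*). Neither (R1) nor (R2) implies either property, so this part of the published theorem cannot be proved as stated. Theorems 1 and 2 say exactly when each property holds. Theorem 3 shows that (R1) or (R2) does suffice under a general position assumption.

The mixed case $\psi=|\cdot|$ was later studied by Nikolova, Ng and Tam [4]. As we recall it, that paper adds the hypothesis $\ker A_\nu\cap\ker G=\{0\}$, so this condition, which appears in Theorem 2, should be credited to it.

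### 1.2 Notations

We merge the two sums in (1):

$$\mathfrak F(u)=\sum_{k=1}^{q+r}f_k\big(\ell_k(u)\big),\qquad\ell_k(u)=\langle h_k,u\rangle-c_k,$$

where $(f_k,h_k,c_k)$ runs through the triples $(\psi,a_i,v[i])$ and $(\beta\varphi,g_j,0)$. Let $S$ be the set of $k$ for which $f_k$ is strictly concave, and let

$$N=\{w:\langle h_k,w\rangle=0\ \ \forall k\in S\}=\begin{cases}\{0\}&\text{if both functions are strictly concave (by H1)},\\ \ker A&\text{if only $\psi$ is},\\ \ker G&\text{if only $\varphi$ is}.\end{cases}$$

For a local minimizer $\hat u$, let $Z=\{k:\ell_k(\hat u)=0\}$. The rows of $H$ are the $h_k^\top$ with $k\in Z$. Choose $\rho>0$ so that every $w$ with $\|w\|<\rho$ satisfies

$$\mathfrak F(\hat u+tw)\geqslant\mathfrak F(\hat u)\quad\text{for }|t|\leqslant2,\qquad\quad2|\langle h_k,w\rangle|\leqslant|\ell_k(\hat u)|\quad\text{for }k\notin Z. \tag{2}$$

Such vectors $w$ are called *small*.

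### 1.3 Outline of the Paper

Section 2 contains the midpoint inequality and treats (P1). Section 3 treats (P2), which completes the main proof. Section 4 gives the counterexamples and the repair for the mixed case. No outside result is used.

## 2 Preliminaries

### 2.1 The Objective Is Concave Between Its Kinks

**Lemma 1.** *Let $u,w\in\mathbb R^p$ satisfy $|\langle h_k,w\rangle|\leqslant|\ell_k(u)|$ for all $k$. If $w\notin N$, then*

$$\mathfrak F(u-w)+\mathfrak F(u+w)<2\,\mathfrak F(u).$$

*Proof.* The two numbers $\ell_k(u\pm w)=\ell_k(u)\pm\langle h_k,w\rangle$ lie both in $[0,\infty)$ or both in $(-\infty,0]$. Since $f_k$ is concave on each half-line,

$$f_k\big(\ell_k(u-w)\big)+f_k\big(\ell_k(u+w)\big)\leqslant2f_k\big(\ell_k(u)\big).$$

Some $k\in S$ has $\langle h_k,w\rangle\neq0$, and for this $k$ the inequality is strict. Sum over $k$. ∎

### 2.2 Centering at $\hat u+w$ Gives Strictness

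**Theorem 1.** *Assume H1–H3 and let $\hat u$ be a local minimizer of $\mathfrak F$. Then $\mathfrak F(\hat u+w)>\mathfrak F(\hat u)$ for every small $w\notin N$. Consequently:*

*(i) If both functions are strictly concave, or more generally if $N=\{0\}$, then (P1) holds.*

*(ii) In the mixed case, (P1) holds if and only if $\hat u$ is a strict local minimizer of the restriction of $\mathfrak F$ to $\hat u+N$.*

*Proof.* Let $w\notin N$ be small. We have $|\langle h_k,w\rangle|\leqslant|\ell_k(\hat u+w)|$ for all $k$: this is an equality if $k\in Z$, and it follows from (2) if $k\notin Z$. Lemma 1 at $u=\hat u+w$, followed by (2), gives

$$2\,\mathfrak F(\hat u+w)>\mathfrak F(\hat u)+\mathfrak F(\hat u+2w)\geqslant2\,\mathfrak F(\hat u).\qquad∎$$

## 3 Data Equations and Prior Equations

### 3.1 Centering at $\hat u$ Gives the Linear System

**Theorem 2.** *Assume H1–H3 and let $\hat u$ be a local minimizer of $\mathfrak F$. Then $\ker H\subseteq N$. Consequently:*

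*(i) If both functions are strictly concave, or more generally if $N=\{0\}$, then (P2) holds.*

*(ii) If only $\psi$ is strictly concave, (P2) holds if and only if $\ker A\cap\ker G_\sigma=\{0\}$. If only $\varphi$ is, (P2) holds if and only if $\ker A_\nu\cap\ker G=\{0\}$.*

*Proof.* Suppose that $w\in\ker H\setminus N$, and scale $w$ so that it is small. We have $|\langle h_k,w\rangle|\leqslant|\ell_k(\hat u)|$ for all $k$: both sides vanish if $k\in Z$, and (2) applies if $k\notin Z$. Lemma 1 at $u=\hat u$ gives

$$\mathfrak F(\hat u-w)+\mathfrak F(\hat u+w)<2\,\mathfrak F(\hat u),$$

which contradicts (2). Hence $\ker H=N\cap\ker H=N\cap\ker A_\nu\cap\ker G_\sigma$. Substituting the value of $N$ gives (i) and (ii). ∎

Part (i) of the two theorems also covers the mixed case whenever the strictly concave term has an injective matrix. An example is denoising ($A=\mathrm I$) with $\psi$ strictly concave.

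## 4 The Mixed Case

### 4.1 The Rank Conditions Alone Are Not Enough

The examples use $\beta=1$ and the functions $\sqrt{|t|}$ and $|t|$, both admitted in [2, Table 1]. Write $u=(x,y,z)$. We need the inequalities

$$\sqrt{|t|}+|t-1|\geqslant1,\qquad\sqrt{|t-1|}+|t|\geqslant1\qquad(t\in\mathbb R). \tag{3}$$

The first is clear if $|t|\geqslant1$, and otherwise follows from $\sqrt{|t|}\geqslant|t|$. The second is the first applied to $1-t$.

*Example 1: (R1) is insufficient.* Take $\psi=\sqrt{|\cdot|}$, $\varphi=|\cdot|$, $Au=(x,z)$, $v=(1,1)$ and $Gu=(y,\,x-y,\,z)$. The matrix $G$ is invertible, so H1 holds. By $|y|+|x-y|\geqslant|x|$ and (3),

$$\mathfrak F(u)=\sqrt{|x-1|}+\sqrt{|z-1|}+|y|+|x-y|+|z|\geqslant2,$$

with equality at $(1,y,0)$ for all $y\in[0,1]$. At the global minimizer $\hat u=(1,\frac12,0)$ we have $\operatorname{rank}A_\nu=1<2=\operatorname{rank}A$. Yet $\hat u$ is not strict, and the system $Hu=b$ consists only of $x=1$ and $z=0$. Both (P1) and (P2) fail.

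*Example 2: (R2) is insufficient.* Take $\psi=|\cdot|$, $\varphi=\sqrt{|\cdot|}$, $Au=(x,y,y,z)$, $v=(1,0,1,1)$ and $Gu=(x,z)$. The matrix $A$ is injective, so H1 holds. By $|y|+|y-1|\geqslant1$ and (3),

$$\mathfrak F(u)=|x-1|+|y|+|y-1|+|z-1|+\sqrt{|x|}+\sqrt{|z|}\geqslant3,$$

with equality on the same segment. At $\hat u=(1,\frac12,0)$ we have $\operatorname{rank}G_\sigma=1<2=\operatorname{rank}G$. The system is again $x=1$, $z=0$, and both properties fail.

The faulty step in [2] is Lemma 4(i)–(ii). It asserts that a nonzero $\ker H$ contains a vector outside $\ker A$ under (R1), and outside $\ker G$ under (R2). In both examples $\ker H$ is the $y$-axis, which equals $N$.

At the endpoint $(1,0,0)$ of either segment, (P2) holds and (P1) fails. So in the mixed case strictness cannot be inferred from (P2) alone.

### 4.2 General Position Restores the Published Statement

**H4** *Any family of at most $\dim N$ of the linear forms $\langle h_k,\cdot\rangle$, $k\notin S$, is linearly independent on $N$.*

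This assumption involves neither $v$, $\beta$ nor $\hat u$. When only $\varphi$ is strictly concave, it holds in each of the following situations.

* $G$ takes first-order differences on a connected grid, and no row of $A$ sums to zero. Here $N$ consists of the constant vectors.
* $G$ takes differences of order $d$ of a signal, and the $a_i$ are distinct canonical basis vectors. Here $N$ consists of sampled polynomials of degree less than $d$, and H4 is Lagrange interpolation.
* $G$ is fixed, and $A$ lies outside a set of measure zero. Indeed, H4 can fail only on the zero sets of finitely many nonzero polynomials in the entries of $A$.

In the same way, when only $\psi$ is strictly concave, H4 holds for any fixed $A$ and almost every $G$.

**Theorem 3.** *Assume H1–H4, with exactly one of $\psi,\varphi$ strictly concave. Every local minimizer $\hat u$ satisfying (R1) or (R2) has properties (P1) and (P2).*

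*Proof.* The rank condition provides a vector $s\notin N$ with $\langle h_k,s\rangle=0$ for all $k\in Z\cap S$. Suppose that $\sharp(Z\setminus S)\leqslant\dim N$. By H4, some $n\in N$ satisfies $\langle h_k,n\rangle=\langle h_k,s\rangle$ for all $k\in Z\setminus S$. Then $s-n\in\ker H\setminus N$, contrary to Theorem 2. Hence $\sharp(Z\setminus S)>\dim N$, and H4 gives $N\cap\ker H=\{0\}$. Since $\ker H\subseteq N$, this proves (P2).

For (P1), let $w$ be small with $\mathfrak F(\hat u+w)=\mathfrak F(\hat u)$. The point $\hat u+w$ minimizes $\mathfrak F$ on the open ball of radius $\rho$ about $\hat u$, so it is a local minimizer. By Theorem 1, $w\in N$. Thus $\ell_k(\hat u+w)=\ell_k(\hat u)$ for $k\in S$, and the rank condition holds at $\hat u+w$ too. By the first paragraph, $\hat u+w$ is the only common zero of those $\ell_k$ that vanish at it. By (2), all of these also vanish at $\hat u$. Therefore $w=0$. ∎

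## 5 Concluding Notes

For two strictly concave functions, Nikolova's theorem is the midpoint inequality applied once at $\hat u+w$ and once at $\hat u$. For one strictly concave function, the same two steps settle every direction outside $N$. Along $N$ the objective can be flat, even under (R1) or (R2), and adding H4 to either condition excludes this.

## References

1. Ge, D., Jiang, X., Ye, Y.: A note on the complexity of $L_p$ minimization. Mathematical Programming 129, 285–299 (2011)
2. Nikolova, M.: Either fit to data entries or locally to prior: the minimizers of objectives with nonsmooth nonconvex data fidelity and regularization. In: Bruckstein, A.M., et al. (eds.) SSVM 2011. LNCS, vol. 6667, pp. 110–121. Springer (2012)
3. Nikolova, M.: Properties of the minimizers of energies with nonsmooth nonconvex data fidelity and regularization. Report (2011)
4. Nikolova, M., Ng, M.K., Tam, C.P.: On $\ell_1$ data fitting and concave regularization for image recovery. SIAM Journal on Scientific Computing 35(1), A397–A430 (2013)
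5. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
6. Zangwill, W.I.: The piecewise concave function. Management Science 13(11), 900–912 (1967)
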